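# Log-Gamma Barriers to Robust Estimation of the Average Causal Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust estimators of the Average Causal Derivative (ACD) typically have bias of order $\delta_g\delta_h$, the product of the errors in the outcome and treatment nuisances. We ask how much smaller this bias can be when confounding is additive, the dose-response function is nonparametric, and the treatment noise is independent of the covariates. We assume smooth, light-tailed noise, fitted treatment means that fill an interval, covariates with further continuous variation, and a small treatment error measured in a sufficiently high moment. The minimax error is then of order $N^{-1/2}+\delta_g\delta_h^{\,r}$ whenever a quantity $r$, the order of the noise, is finite. We find all laws of finite order: the Gaussian, and the laws whose moment generating function is a product of gamma functions. Every order occurs, since a sum of $r$ independent standard Gumbel variables has order exactly $r$. For the remaining laws, including the difference of two Gumbel variables, every power of $\delta_h$ is attainable. The lower bound allows the noise density to be known. Our estimator matches it without knowing the density or its order, given a tail envelope and upper bounds on the order and the nuisance errors.

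## 1 Introduction

Double Machine Learning (DML) [2] turns imperfect predictions of a treatment $T$ and an outcome $Y$ from covariates $X$ into an estimate of a causal effect. Lal and Chou [1] study it in the additive model
$$Y=f(T)+g(X)+e\qquad\text{and}\qquad T=h(X)+u. \tag{1}$$
They show that the residuals-on-residuals regression (RORR) generally misses the ACD, $\psi=E[f'(T)]$, when $f$ is nonlinear. Their remedy is a coarsened, doubly robust estimator, which they prove consistent for compactly supported treatments. We ask how far beyond double robustness any estimator of $\psi$ can go.

We use the structure-agnostic framework [3], in which one is given nuisance estimates $\hat g,\hat h$ and bounds $\delta_g,\delta_h$ on their errors. In unrestricted models, the product of two nuisance errors is optimal for weighted average derivatives [4]. Independence of $u$ and $X$ allows more when $f$ is *linear*. Building on [5], Jin, Mackey and Syrgkanis [6] show that DML remains optimal for Gaussian noise. They also obtain insensitivity of order $k$, under tail conditions, whenever the $(k+1)$st cumulant of $u$ is nonzero. The resulting picture has two cases: first-order robustness for the Gaussian, and arbitrarily high order otherwise. Recent refinements that separate approximation error from stochastic error also take $f$ to be linear [7, 8]. For nonlinear effects, independent noise has been used to build first-order estimators [9, 10].

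We show that the two-case picture fails for the ACD. Under Assumptions 1 and 2 below, which take $u$ to have a smooth positive density on the whole line, we prove three results.

1. We attach an order $r\in\{1,2,\dots,\infty\}$ to the noise and classify the laws of finite order (Theorem 1). Every order occurs (Proposition 1).
2. If $r<\infty$, no estimator has worst-case error of smaller order than $N^{-1/2}+\delta_g\delta_h^r$ (Theorem 2). When $\delta_h$ decays polynomially in $N$, this holds even for Gaussian outcome errors and monotone, concave $f$ with Lipschitz derivative.
3. If $\delta_h$ is a small bound on the $L^{2K}$ error of $\hat h$, one estimator attains $N^{-1/2}+\delta_g\delta_h^{\min(r,K)}$ without being told the noise density or $r$ (Theorem 3).

For $r\le K$, the two bounds agree up to constants.

## 2 Robustness with Nonlinear Dose-Response Functions

### 2.1 Model and Nuisance Estimates

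We observe $N$ i.i.d. draws from (1). We assume that $E[e\mid T,X]=0$ and that $u$ is independent of $X$, with mean-zero density $q$. The functions $\hat g,\hat h$ are fixed, as if trained on separate data.

**Assumption 1 (noise).** The density $q$ is positive and infinitely differentiable. There is a continuous envelope $\omega(t)\ge1+|t|$ with $\omega(t+a)\le C\omega(t)$ for $|a|\le1$, such that for every $j$,
$$E[\omega(u)^j]<\infty\qquad\text{and}\qquad |q^{(j)}|\le C_j\,\omega^j q .$$

**Assumption 2 (design).** The fitted value $H=\hat h(X)$ lies in $[0,1]$ and has density at least $1/M$ there. Some function $W(X)$ is uniform on $[0,1]$ and independent of $H$.

The variable $W$ says that the covariates vary continuously beyond $H$. Only the lower bounds use it.

Fix the law of $X$, an integer $K\ge1$, and $\delta_g,\delta_h\in(0,1]$. Let $\mathcal P$ be the class of models (1) with noise density $q$, locally Lipschitz $f'$, and
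$$|f|+|f'|+|f''|\le M\omega^M\ \text{a.e.},\qquad |h|\le M,\qquad E[e^4]+E[(g-\hat g)^4]\le M,$$
$$\|g-\hat g\|_{2}\le\delta_g,\qquad \|h-\hat h\|_{2K}\le\delta_h .$$
The minimax error $\mathfrak R_N$ is the infimum of those $\eta$ for which some estimator has $\sup_{\mathcal P}\Pr(|\hat\psi-\psi|>\eta)\le1/4$.

Constants $c,C>0$ may depend on $q,\omega,M,K$, but not on $N,\delta_g,\delta_h$ or the member of $\mathcal P$. All $O_p$ bounds are uniform in the same sense.

### 2.2 The Order of the Treatment Noise

Let $s_j=q^{(j)}/q$, so that $s_0=1$, and define
$$V_k(z)=\operatorname{span}\{s_0(\cdot-z),\dots,s_k(\cdot-z)\}.$$
These are the Bhattacharyya score spaces used to build higher-order orthogonal moments for known likelihoods [11, 12]. Informally, $V_k(z)$ contains the spurious dose-response curves that nuisance errors create among units with $H=z$, up to order $\delta_g\delta_h^k$. A spurious curve can pass for $f$ only if it is the same for every $z$.

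**Definition.** The *order* $r$ of $q$ is the least $k\ge1$ for which $\bigcap_{z\in[0,1]}V_k(z)$ contains a nonconstant function. If there is no such $k$, then $r=\infty$.

Call $q$ a *gamma product of length $n\ge1$* if
$$E[e^{\beta su}]=\lambda^s\prod_{j=1}^n\frac{\Gamma(s+a_j)}{\Gamma(a_j)}\qquad\text{for all }s\ge0, \tag{2}$$
where $\beta\ne0$ is real, $\lambda>0$, and the list $a_1,\dots,a_n\in\mathbb C\setminus(-\infty,0]$ is closed under conjugation. For real $a_j$, this says that $\beta u$ is a constant plus a sum of logarithms of $n$ independent gamma variables.

**Theorem 1.** *Under Assumption 1, the order is finite if and only if $q$ is Gaussian or a gamma product. The Gaussian has order 1. The order of a gamma product is the least length of a representation (2).*

Order 1 corresponds to the Dynkin–Ferguson classification of exponential location families [13]. The defining condition also arises in the attainment of Bhattacharyya bounds, which Tanaka [14] studied for location families, so we make no priority claim for the lowest orders. Equation (3) below is, for products of gamma variables, a form of their known Stein equation [15].

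*Proof.* Let $v$ be a nonconstant member of $\bigcap_zV_k(z)$. Then $v(\cdot+z)\in V_k(0)$ for $z\in[0,1]$. This space is finite-dimensional, so differentiating in $z$ shows that it contains every derivative of $v$.

Differentiation therefore acts on the finite-dimensional complex span of $v,v',v'',\dots$. If it has a nonzero eigenvalue $\beta$, then $e^{\beta t}$ is a complex combination of $s_0,\dots,s_k$. Otherwise $v$ is a nonconstant polynomial, and so $t\in V_k(0)$.

Write $\Phi(s)=E[e^{su}]$. If $t\in V_k(0)$, then $tq=R(-\partial)q$ for a polynomial $R$. Hence $\Phi'=R\Phi$ on the imaginary axis. Marcinkiewicz's theorem [16] states that a characteristic function that is the exponential of a polynomial is Gaussian. So $q$ is Gaussian. Conversely, a Gaussian has $t\in V_1(z)$ for all $z$.

In the other case,
$$e^{\beta t}q=R(-\partial)q \tag{3}$$
for a complex polynomial $R$ of degree $n$, where $1\le n\le k$. Since $|e^{\beta t}|\le C\omega^k$, all the functions $e^{st}q^{(j)}$ are integrable whenever $\operatorname{Re}s$ is a nonnegative multiple of $\operatorname{Re}\beta$. For these $s$, integrating (3) and its conjugate by parts gives
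$$\Phi(s+\beta)=R(s)\Phi(s),\qquad \Phi(s+\bar\beta)=\bar R(s)\Phi(s),$$
where $\bar R$ has the conjugate coefficients. Compute $\Phi(s+\beta+\bar\beta)$ in both orders for small imaginary $s$, where $\Phi(s)\neq0$. This gives the polynomial identity
$$R(s+\bar\beta)\bar R(s)=\bar R(s+\beta)R(s).$$
Comparing the sums of the roots yields $n\bar\beta=n\beta$. Thus $\beta$ is real.

For $s\ge0$ we now have $R(\beta s)=\Phi(\beta s+\beta)/\Phi(\beta s)>0$. Hence $R(\beta s)=\lambda\prod_j(s+a_j)$, with $\lambda$ and $a_j$ of the required kind. We finish as in the Bohr–Mollerup theorem. Let $\Theta(s)$ be the logarithm of the left side of (2) minus that of the right side. It has period 1 and vanishes at 0. Since $\log\Phi$ is convex and $(\log\Gamma)''(s+a_j)\to0$,
$$\Theta''(s)=\lim_{i\to\infty}\Theta''(s+i)\ge0 .$$
A convex periodic function is constant. So (2) holds with $n\le k$.

Conversely, (2) implies $\Phi(\beta s+\beta)=\lambda\prod_j(s+a_j)\,\Phi(\beta s)$ for $s\ge0$. This extends by analyticity to $\operatorname{Re}s>0$ and by continuity to imaginary $s$. Uniqueness of Fourier transforms gives (3) with a real polynomial of degree $n$. Therefore $e^{\beta t}=e^{\beta z}e^{\beta(t-z)}$ lies in $V_n(z)$ for every $z$. ∎

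The right side of (2) has poles, so a gamma product never has an everywhere finite moment generating function. It does have one that is finite on a half-line, so it cannot be symmetric. Hence every symmetric non-Gaussian law satisfying Assumption 1 has infinite order.

## 3 Stylized Example

Lal and Chou single out right-skewed treatments with diminishing returns as a common situation in practice. Our examples have both features.

**Proposition 1.** *Let $u$ be the centered sum of $n$ independent standard Gumbel variables. Then Assumption 1 holds with $\omega(t)=1+|t|+e^{-t}$, and the order is exactly $n$.*

*Proof.* Centering affects neither claim. So consider $S=\sum_iG_i$, where $G_i=-\log E_i$ and the $E_i$ are standard exponential. Let $q_n$ be its density. We have $E[e^{\sigma S}]=\Gamma(1-\sigma)^n$ for $\sigma<1$, so $\omega(S)$ has all moments.

The ratio $q_1^{(j)}(x)/q_1(x)$ is a polynomial of degree $j$ in $e^{-x}$. Hence $q_n^{(j)}(t)/q_n(t)$ is the conditional mean, given $S=t$, of a polynomial of degree $j$ in $E_1$. This settles Assumption 1 for $n=1$.

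For $n\ge2$, log-concavity of $q_{n-1}$ gives the conditional law of $G_1$ a monotone likelihood ratio in $t$. Thus $E[E_1^j\mid S=t]\le E[E_1^j\mid S\le t]$. Moreover,
$$\Pr(S\le t)\ge\Pr(G_1\le t/n)^n=e^{-x},\qquad x=ne^{-t/n}.$$
Among events of probability at least $e^{-x}$, the conditional mean of $E_1^j$ is largest on $\{E_1\ge x\}$. There it equals $E[(x+E_1)^j]\le C_j\omega(t)^j$. This verifies Assumption 1.

Equation (2) holds with $\beta=-1$ and $a_1=\dots=a_n=1$. Any representation has $\beta<0$, because $E[e^{S}]=\infty$. Its right side then continues to a function with poles of order $n$. Each gamma factor has only simple poles, so at least $n$ factors are needed. ∎

Table 1 combines these examples with the theorems below. The difference of two Gumbel variables is logistic, which is symmetric and satisfies Assumption 1 with $\omega=1+|t|$.

| Treatment noise | Order | Error in addition to $N^{-1/2}$ | Root-$N$ estimation when $\delta_g=\delta_h=N^{-a}$ |
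|---|---|---|---|
| Gaussian | 1 | $\asymp\delta_g\delta_h$ | iff $a\ge1/4$ |
| Gumbel | 1 | $\asymp\delta_g\delta_h$ | iff $a\ge1/4$ |
| Sum of $n$ Gumbels | $n$ | $\asymp\delta_g\delta_h^n$ | iff $a\ge1/(2n+2)$ |
| Difference of two Gumbels | $\infty$ | $O(\delta_g\delta_h^K)$ | if $a\ge1/(2K+2)$ |

*Table 1. Minimax error for the ACD under Assumption 2. The third row takes $K\ge n$.*

**Practical guidance.** Gumbel sums have nonzero cumulants of every order above one, so they meet the cumulant criterion of [6] at every order. Evidence of non-normality is therefore not enough to justify higher-order debiasing of the ACD. The curve that cannot be separated from confounding here is a multiple of $-e^{-t}$, an ordinary diminishing-returns curve.

## 4 Lower Bounds for Every Estimator

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $r<\infty$ and $M$ sufficiently large.*

*(a) For all $N$ and all $\delta_g,\delta_h\in(0,1]$,*
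$$\mathfrak R_N\ge c\,(N^{-1/2}+\delta_g\delta_h^r).$$

*(b) Fix $\kappa>0$. If $\delta_h\le N^{-\kappa}$ and $N$ is sufficiently large, the same bound holds, with $c$ depending also on $\kappa$, on the following subclass: $e$ is standard normal and independent of $(T,X)$, and $f$ is monotone and concave with $|f''|\le C$. For the laws of Proposition 1, $f$ can be taken nondecreasing.*

*Proof.* Subtracting $\hat g(X)$ from $Y$, we may assume $\hat g=0$.

**Step 1: reduction to hidden confounding.** We use the random-cell device of Robins and Ritov [17]. In a *latent model*, each unit draws its own values of $(h,g)$, independently of $u$, from a law that depends on $X$ only through $H$. The conditional law of $e$ depends only on $(T,H)$.

Suppose two latent models obey the constraints of $\mathcal P$, with strict inequality in the moment constraints. Suppose their ACDs differ by more than $2\eta$, and their laws of $N$ copies of $(H,T,Y)$ are within $1/4$ in total variation. We claim that $\mathfrak R_N\ge\eta$.

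Write the latent draw as $\Psi(H,U)$ with $U$ uniform. Divide the range of $W$ into $B$ equal cells, draw independent uniforms $U_1,\dots,U_B$, and set $(h,g)(x)=\Psi(\hat h(x),U_b)$ on cell $b$. This defines a prior on models of the form (1).

The ACD and each constrained moment are averages of $B$ i.i.d. terms whose mean is the latent value. As $B\to\infty$, the model therefore lies in $\mathcal P$ with probability tending to one, and its ACD converges to the latent ACD. The sample can be coupled with a latent sample unless two units share a cell, which has probability at most $N^2/B$. In a latent sample, $X$ carries no information beyond $H$.

An estimator with error at most $\eta$ with probability $3/4$ would thus give a test whose two error probabilities sum to at most $1/2+o(1)$. The total variation bound forces this sum to be at least $3/4-o(1)$. This proves the claim. The construction also preserves the subclass in (b).

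For the term $N^{-1/2}$, take $h=H$, $g=0$ and standard normal $e$, and compare $f=0$ with $f(t)=cN^{-1/2}t$. The Kullback–Leibler divergence between the samples is $c^2E[T^2]/2$, and Pinsker's inequality applies. It remains to obtain the term $\delta_g\delta_h^r$.

**Step 2: a differential identity.** By the proof of Theorem 1, there is an operator $D$ of order $r$, acting on the variable $h$, with
$$v(t)\,q(t-h)=D\,q(t-h). \tag{4}$$
For Gaussian noise of variance $\sigma^2$, take $v(t)=t$ and $D=h+\sigma^2\partial_h$. For a gamma product, take $v(t)=-e^{\beta t}$ and $D=-e^{\beta h}R(\partial_h)$.

In both cases $|v|+|v'|+|v''|\le C\omega^r$, the derivative $v'$ has constant sign, and $|E[v'(h+u)]|\ge c$ for $h\in[-1,2]$. Let $D^*$ be the formal adjoint of $D$.

**Step 3: proof of (a).** Let $\pi$ be the density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$. Each ratio $\pi^{(j)}/\pi$ has all moments under $\pi$. Put $a=\delta_h/2$. In both latent models, given $H=z$, draw $h$ from $\pi_z(h)=a^{-1}\pi((h-z)/a)$.

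In the first model, let $e$ be independent standard normal and set
$$f=\varepsilon v,\qquad g=-\varepsilon\,\frac{D^*\pi_z(h)}{\pi_z(h)},\qquad\varepsilon=c\,\delta_g\delta_h^r .$$
Then $\|g\|_4\le C\varepsilon a^{-r}<\delta_g$ for small $c$. Integration by parts and (4) give
$$E[g\mid T=t,H=z]=-\varepsilon\,\frac{\int q(t-h)D^*\pi_z(h)\,dh}{\int q(t-h)\pi_z(h)\,dh}=-\varepsilon v(t).$$
Hence $E[Y\mid T,H]=0$.

In the second model, set $f=g=0$ and draw $e$ from the first model's conditional law of $Y$ given $(T,H)$. This error has conditional mean zero, and its fourth moment is below 16 for small $c$. The two laws of $(H,T,Y)$ are identical, while the ACDs differ by at least a constant times $\varepsilon$. Step 1 gives (a).

**Step 4: proof of (b).** Fix an integer $m>1/\kappa$. Let $\ell$ be the logistic density, which satisfies $|\ell^{(j)}|\le C_j\ell$. Let $\zeta$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$. For small constants $c_1,c_2$, put $a=c_1\delta_h$, $b=c_1\delta_g$ and $\varepsilon=c_2ba^r$.

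Both models now have independent standard normal $e$, with density $\phi$. In the first, $f=\varepsilon v$, and $(h,g)$ given $H=z$ has density
$$\pi^{(1)}(h,g)\propto\zeta(h-z)\,\ell((h-z)/a)\,\ell(g/b).$$
The conditional density of $(T,Y)$ is
$$\iint q(t-h)\,\phi(y-g-\varepsilon v(t))\,\pi^{(1)}(h,g)\,dh\,dg .$$
Replace the normal density by its Taylor polynomial $\sum_{n<m}(\varepsilon v(t))^n\partial_g^n\phi(y-g)/n!$. The remainder has $L^1(dy)$ norm at most $C|\varepsilon v(t)|^m$, so this changes the joint density by $O(\varepsilon^m)$ in $L^1$. By (4), $v(t)^nq(t-h)=D^nq(t-h)$. Integrating by parts turns the approximation into
$$\iint q(t-h)\,\phi(y-g)\,\tilde\pi(h,g)\,dh\,dg,\qquad \tilde\pi=\sum_{n<m}\frac{(-\varepsilon)^n}{n!}\,\partial_g^n(D^*)^n\pi^{(1)} .$$

The function $\tilde\pi$ integrates to one, since each term with $n\ge1$ is a derivative in $g$. On $|h-z|\le1/2$, the $n$th term is at most $C_nc_2^n\pi^{(1)}$ in absolute value. For small $c_2$, we therefore have $\pi^{(1)}/2\le\tilde\pi\le2\pi^{(1)}$ there. The integral of $|\tilde\pi|$ over the remaining region is $O(e^{-1/(2a)})$.

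In the second model, set $f=0$ and draw $(h,g)$ from the normalized restriction of $\tilde\pi$ to $|h-z|\le1/2$. This density is at most $8\pi^{(1)}$ for small $c_1$, and both models then satisfy the moment constraints strictly. Their distance in total variation for one observation is
$$O(\varepsilon^m+e^{-1/(2a)})=O(\delta_h^m)=o(1/N).$$

Finally, when $f=-\varepsilon e^{\beta t}$, replace it by its tangent line on the half-line where $\varepsilon e^{\beta t}>1$. The new curve is monotone and concave, has $|f''|\le\beta^2$, and obeys the same envelope bound. By Markov's inequality, an observation changes with probability $O(\varepsilon^m)$. The new ACD has absolute value $|\beta|E[\min(\varepsilon e^{\beta T},1)]\ge c\varepsilon$. For $\beta=-1$ the curve is increasing. Step 1 gives (b). ∎

Variation in the fitted values is essential for going beyond double robustness.

**Proposition 2.** *Let Assumption 1 hold, with $M$ sufficiently large. Suppose $\hat h\equiv0$ and some function $W(X)$ is uniform. Then $\mathfrak R_N\ge c\,\delta_g\delta_h$, whatever the order of $q$.*

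*Proof.* Repeat Step 3 with $z=0$, $p=q*\pi_0$, $\varepsilon=c\delta_g\delta_h$, $g=\varepsilon\pi_0'(h)/\pi_0(h)$ and $f=-\varepsilon p'/p$. Then $|f|+|f'|+|f''|\le C\varepsilon\omega^3$ and $E[g\mid T]=-f(T)$. By the Cramér–Rao inequality, $\psi=\varepsilon\int(p')^2/p\ge\varepsilon/\operatorname{Var}(T)$. ∎

## 5 Coarsened Balancing Weights

The estimator of [1] coarsens the treatment. We coarsen the *fitted* treatment and then choose weights by minimax balancing, in the spirit of [18]. The weights must reproduce the average derivative of every candidate curve. Within each stratum, they and their first $k-1$ derivatives in $t$ must also average to nearly zero. Both requirements can be imposed without knowing $q$.

Let $\delta=\max(\delta_h,N^{-1/2})$ and $J=\lceil1/\delta\rceil$. Divide $[0,1]$ into $J$ equal bins with midpoints $z_1<\dots<z_J$, and let $Z$ be the midpoint of the bin containing $H$. For a function $a$ from this grid to a Hilbert space, put
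$$\|a\|_J^2=\|a(z_1)\|^2+J\sum_{i<J}\|a(z_{i+1})-a(z_i)\|^2 .$$
By Cauchy–Schwarz, $\max_z\|a(z)\|\le\sqrt2\|a\|_J$.

Let $L=M+K+3$, and let $\mathcal H^m$ be the Sobolev space with squared norm $\sum_{j\le m}\int(w^{(j)})^2\omega^{-2L}$. Sobolev's inequality on $[t,t+1]$ gives
$$|w^{(j)}(t)|\le C\omega(t)^L\|w\|_{\mathcal H^m}\qquad(j<m). \tag{5}$$

A *weight* is a function $\alpha(t,z)$ with $\alpha(\cdot,z)\in\mathcal H^{K+1}$, normed by $\|\alpha\|_J$. Fix $k\le K$. Let $\theta=(\tilde f,c_0,\dots,c_{k-1})$, where $\tilde f\in\mathcal H^2$ and the $c_j$ are real functions on the grid, and put $\|\theta\|^2=\|\tilde f\|_{\mathcal H^2}^2+\sum_j\|c_j\|_J^2$. Define
$$\Xi(\alpha,\theta)=\alpha(T,Z)\tilde f(T)-\tilde f'(T)+\sum_{j<k}c_j(Z)\,\partial_t^j\alpha(T,Z).$$
Write $\mathbb E_N$ for the sample mean and $\bar\alpha(z)$ for the sample mean of $\alpha(T,Z)$ in stratum $z$. Let $\hat\alpha_k$ minimize
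$$Q_k(\alpha)=\|\alpha\|_J^2+N\sup_{\|\theta\|\le1}\big(\mathbb E_N\Xi(\alpha,\theta)\big)^2+\sqrt N\,\mathbb E_N[\bar\alpha(Z)^2],$$
and call the minimum $\hat Q_k$. The criterion is a continuous, strongly convex quadratic, so the minimizer exists and is unique.

Let $\tilde Y=Y-\hat g(X)$, and let $\hat\mu(z)$ be its sample mean in stratum $z$. Set
$$\hat\psi_k=\mathbb E_N\big[\hat\alpha_k(T,Z)(\tilde Y-\hat\mu(Z))\big],\qquad \hat B_k=(1+\hat Q_k^{1/2})(N^{-1/2}+\delta_g\delta^k).$$
The estimator $\hat\psi$ is the $\hat\psi_k$ with the smallest $\hat B_k$ among $1\le k\le K$. Besides the data and the fitted nuisances, it uses only $\omega,M,K,\delta_g,\delta_h$.

**Theorem 3.** *Under Assumptions 1 and 2, there is $\delta_0>0$ such that, whenever $\max(\delta_h,N^{-1/2})\le\delta_0$,*
$$\hat\psi-\psi=O_p\big(N^{-1/2}+\delta_g\delta_h^{\min(r,K)}\big)$$
*uniformly over $\mathcal P$. In particular, if $r\le K$ and $M$ is sufficiently large, then $\mathfrak R_N\asymp N^{-1/2}+\delta_g\delta_h^r$.*

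*Proof.* We show that $|\hat\psi_k-\psi|\le O_p(1)\hat B_k$ for every $k\le K$, and that $\hat Q_k=O_p(1)$ for $k=\min(r,K)$. Since $K$ is fixed, these two facts give the upper bound. Theorem 2 gives the matching lower bound.

**Step 1: preliminaries.** Write $E_z$ for expectation given $Z=z$, and put
$$\nu(z)=\Pr(Z=z),\quad\Delta=h(X)-Z,\quad\gamma=g(X)-\hat g(X),\quad\rho(z)=E_z[|\Delta|^{2K}]^{1/(2K)} .$$
We have $\nu(z)\ge1/(MJ)$, $|\Delta|\le M+1$ and $\|\rho(Z)\|_{2K}=\|\Delta\|_{2K}\le2\delta$. Consequently,
$$\sum_z\rho(z)^2\le4MJ\delta^2\le C/J. \tag{6}$$
Also, $\omega(T)\le C\omega(u)$, so $\omega(T)$ has bounded moments in every stratum.

Call a function $a$ from the grid to a normed space *regular* if it is bounded by $C$ and
$$\|a(z)-a(z')\|\le C\big(|z-z'|+\rho(z)+\rho(z')\big).$$
By (6), regular functions have $\|a\|_J\le C$. If $F$ is bounded and Lipschitz on $[-M,M]$, then $z\mapsto E_z[F(h(X))]$ is regular. Products and bounded Lipschitz functions of regular functions are regular.

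We also use the Hilbert-space variance bound. A random linear functional $\xi$ satisfies
$$E\|(\mathbb E_N-E)\xi\|^2\le E\|\xi\|^2/N. \tag{7}$$

**Step 2: an expansion within strata.** Fix $z$ and work on $|x|\le M+1$. Suppose $E_z[F(\Delta)]=0$ and $|F'(x)|\le(|x|+\rho(z))^{i-1}$, where $1\le i\le K$. Then $F(x)=\int_0^xF'-E_z\int_0^\Delta F'$, so
$$|F(x)|\le C(|x|+\rho(z))^i. \tag{8}$$

Define Appell polynomials by $P_{0,z}=1$, $P_{j,z}'=P_{j-1,z}$ and $E_z[P_{j,z}(\Delta)]=0$ for $j\ge1$. The same recursion is applied to the treatment noise in [6]. These polynomials satisfy $E_z[P_{j,z}^{(i)}(\Delta)]=\mathbf 1(i=j)$, and (8) gives $|P_{j,z}(x)|\le C(|x|+\rho(z))^j$.

For a weight $\alpha$, let $A_z(x)=E[\alpha(z+x+u,z)]$. Independence of $u$ and $X$ gives
$$E[\partial_t^j\alpha(T,Z)\mid X]=A_Z^{(j)}(\Delta).$$
By (5), $|A_z^{(k)}|\le C\|\alpha\|_J$. Consider
$$\operatorname{Rem}_z=A_z-\sum_{j<k}E_z[A_z^{(j)}(\Delta)]\,P_{j,z}.$$
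Its derivatives of orders $0,\dots,k-1$, evaluated at $\Delta$, have $E_z$-mean zero. Its $k$th derivative is $A_z^{(k)}$. Applying (8) $k$ times yields
$$|\operatorname{Rem}_z(x)|\le C\|\alpha\|_J\,(|x|+\rho(z))^k. \tag{9}$$

**Step 3: the error bound.** Let $\mu(z)=E_z[\tilde Y]$. Take $\theta=(f,c_0,\dots,c_{k-1})$ with
$$c_j(z)=E_z[(\gamma-\mu(z))P_{j,z}(\Delta)].$$
We check that $\|\theta\|\le C$. The envelope bound controls $\|f\|_{\mathcal H^2}$. The function $c_0(z)=-E_z[f(T)]$ is regular. If $1\le j<k$, then $K\ge2$ and $|c_j(z)|\le C\rho(z)E_z[\gamma^2]^{1/2}$. Hence
$$\|c_j\|_J^2\le5J\sum_zc_j(z)^2\le CJ^2\|\rho(Z)\|_4^2\|\gamma\|_4^2\le C.$$

Define the random linear functional
$$\Lambda(\alpha)=\alpha(T,Z)(e+\gamma-\mu(Z))-\sum_{j<k}c_j(Z)\,\partial_t^j\alpha(T,Z).$$
By the definition of $c_j$, and because $E_z[\operatorname{Rem}_z(\Delta)]=0$,
$$E[\Lambda(\alpha)]=E[(\gamma-\mu(Z))\operatorname{Rem}_Z(\Delta)]=E[\gamma\operatorname{Rem}_Z(\Delta)].$$
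By (9) and Cauchy–Schwarz, this is at most $C\|\alpha\|_J\delta_g\delta^k$ in absolute value. By (5) and the fourth-moment bounds, $E\|\Lambda\|^2\le C$. Thus (7) gives
$$\|\mathbb E_N\Lambda\|=O_p(N^{-1/2}+\delta_g\delta^k).$$
This bound is in operator norm, so it applies to data-dependent weights.

With $\alpha=\hat\alpha_k$, we have the identity
$$\hat\psi_k-\psi=\mathbb E_N\Lambda(\alpha)+\mathbb E_N\Xi(\alpha,\theta)+(\mathbb E_N-E)f'(T)-\mathbb E_N\big[\bar\alpha(Z)(\hat\mu-\mu)(Z)\big].$$
The first term is bounded by $\hat Q_k^{1/2}\|\mathbb E_N\Lambda\|$ and the second by $C\hat Q_k^{1/2}N^{-1/2}$. The third is $O_p(N^{-1/2})$. For the fourth, conditioning on the stratum labels gives
$$E\,\mathbb E_N[(\hat\mu-\mu)(Z)^2]\le N^{-1}\sum_z\operatorname{Var}(\tilde Y\mid Z=z)\le CJ/N\le CN^{-1/2}. \tag{10}$$
Since $\mathbb E_N[\bar\alpha^2]\le\hat Q_kN^{-1/2}$, the fourth term is bounded by $\hat Q_k^{1/2}O_p(N^{-1/2})$. Hence $|\hat\psi_k-\psi|\le O_p(1)\hat B_k$.

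**Step 4: separation of the strata.** From now on, $k=\min(r,K)$. This is the only step that uses the order. Let $p_z(t)=E_z[q(t-h(X))]$, and let $S_z$ be the vector $(p_z^{(j)}/p_z)_{j<k}$.

The intersection $\bigcap_{x\in[0,1]}V_{k-1}(x)$ consists of the constants. By finite dimensionality, so does the intersection over some finite set $x_1,\dots,x_n$. The functions $s_0,\dots,s_{k-1}$ are linearly independent, as a Fourier transform shows. Choose $I=[-t_0,t_0]$ so large that they remain independent on $[-t_0+1,t_0-1]$ and that restriction to $I$ is injective on $\sum_iV_{k-1}(x_i)$.

Work in $L^2(I)$. Let $\Pi_i$ project onto $V_{k-1}(x_i)$, and let $d(w)$ be the distance from $w$ to the constants. The nonnegative operator $\sum_i(1-\Pi_i)$ is a multiple of the identity minus an operator of finite rank, so its spectrum is finite. Its kernel is the constants. Hence there is $c_*>0$ such that, for every $w$,
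$$\max_i\|w-\Pi_iw\|\ge2c_*\,d(w).$$

On $I$, the vector $S_z$ is uniformly within $C\rho(z)\le C\delta^{1/2}$ of $(s_j(\cdot-z))_{j<k}$. For small $\delta_0$, the Gram matrices of $S_z$ are therefore uniformly positive definite. The projection $\tilde\Pi_z$ onto the span of its entries satisfies $\|\tilde\Pi_z-\Pi_i\|\le C(|z-x_i|+\delta^{1/2})$. For each $i$, Assumption 2 makes this at most $c_*$ on a set of strata of probability at least $c$. Both projections fix constants, so
$$E\|w-\tilde\Pi_Zw\|^2\ge c\,d(w)^2\qquad\text{for all }w\in L^2(I). \tag{11}$$

**Step 5: a weight with exact population balance.** Let $\chi\ge0$ be smooth, compactly supported and equal to 1 on $I$. For $b\in L^2(\nu;\mathbb R^k)$, define
$$w_b=\sum_z\nu(z)\,b(z)^\top S_z,\qquad(\mathcal Lb)(z)=\int\chi\,S_z\,\big(b(z)^\top S_z-w_b\big)\,dt.$$
The operator $\mathcal L$ is self-adjoint, and
$$\langle b,\mathcal Lb\rangle=\int\chi\,E\big[(b(Z)^\top S_Z-w_b)^2\big]\,dt .$$
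It annihilates the constant vector $\iota=(1,0,\dots,0)$, because $\iota^\top S_z=1$.

By (11), $d(w_b)^2\le C\langle b,\mathcal Lb\rangle$. If $\tau$ is the constant nearest to $w_b$, the Gram bound gives
$$c\,E|b(Z)-\tau\iota|^2\le E\|b(Z)^\top S_Z-\tau\|_{L^2(I)}^2\le2\langle b,\mathcal Lb\rangle+2d(w_b)^2\le C\langle b,\mathcal Lb\rangle .$$
So $\mathcal L$ has an inverse of norm at most $C$ on $\iota^\perp$.

Let $p=\sum_z\nu(z)p_z$ be the density of $T$. Assumption 1 gives $|p^{(j)}|\le C_j\omega^jp$, so $\|p'/p\|_{\mathcal H^{K+1}}\le C$. The function
$$a(z)=\Big(\int\frac{p'}{p}\,p_z^{(j)}\,dt\Big)_{j<k}$$
is regular, because $x\mapsto\int(p'/p)(t)\,q^{(j)}(t-x)\,dt$ is bounded and Lipschitz on $[-M,M]$. Also, $\langle a,\iota\rangle=\int p'=0$. We can therefore solve $\mathcal Lb=a$ with $E|b(Z)|^2\le C$.

On the support of $\chi$, the function $w_b$ is then bounded in $C^{K+1}$, and $S_z$ and $1/p_z$ are regular with values in $C^{K+1}$. The formula
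$$b(z)=\Big(\int\chi S_zS_z^\top\Big)^{-1}\Big(a(z)+\int\chi S_zw_b\Big)$$
shows that $b$ is regular too. Hence the weight
$$\alpha^*(t,z)=-\frac{p'(t)}{p(t)}+\frac{\chi(t)}{p_z(t)}\big(b(z)^\top S_z(t)-w_b(t)\big)$$
has $\|\alpha^*\|_J\le C$.

By construction, $\sum_z\nu(z)\alpha^*(t,z)p_z(t)=-p'(t)$. Integration by parts gives $E[\alpha^*\tilde f(T)]=E[\tilde f'(T)]$ for all $\tilde f\in\mathcal H^2$. It also gives, for $j<k$,
$$E_z[\partial_t^j\alpha^*]=(-1)^j\big((\mathcal Lb)_j(z)-a_j(z)\big)=0 .$$
Thus $E[\Xi(\alpha^*,\theta)]=0$ for every $\theta$.

By (5), the functional $\Xi(\alpha^*,\cdot)$ has norm at most $C\omega(T)^{2L}$. So (7) bounds the mean of the second term of $Q_k(\alpha^*)$ by $C$. Since $E_z[\alpha^*]=0$, the calculation in (10) bounds the mean of the third term by $C$. Therefore $\hat Q_k\le Q_k(\alpha^*)=O_p(1)$. ∎

**Practical guidance.** The two regressions that RORR already fits are enough. Let $\hat m$ estimate $m=E[Y\mid X]$ with $L^2$ error at most $\delta_m\le1$ and bounded $L^4$ error, and let $F(x)=E[f(x+u)]$. Adding a function of $Z$ to $\hat g$ does not change $\hat\psi$, so using $\hat m$ is equivalent to using $\hat m-F(Z)$. Because $m=g+F(h)$, the latter is within $\delta_m+C\delta$ of $g$ in $L^2$. Running the estimator with $\hat g=\hat m$ and $\delta_g=\delta_m+\delta$ thus gives error
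$$O_p\big(N^{-1/2}+(\delta_m+\delta_h)\,\delta_h^{\min(r,K)}\big).$$

## 6 Conclusion

Under Assumptions 1 and 2, the law of the independent treatment noise determines how robustly the ACD can be estimated in the additive model. Double robustness is optimal for Gaussian and log-gamma noise. Longer gamma products permit a finite improvement, whose exponent is their minimal length. Every other law permits robustness of any fixed order.

The constants depend on the noise law and on $K$, so these rates do not establish a gain at a particular sample size. Compactly supported, discrete and zero-inflated treatments, which also appear in [1], fall outside Assumption 1. For laws of infinite order, we have not determined the exact rate.
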